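# LINEAR-TIME ℓ_p SKETCHES AT EVERY ACCURACY AND CONFIDENCE, FOR 0 < p < 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that holds an entire vector in $\mathbb R^d$ need not sketch it one update at a time. Recent work uses this freedom to apply optimal-size $\ell_2$ sketches in $O(d)$ time, for failure probability $1/\mathrm{poly}(d)$ and accuracy $\varepsilon\ge d^{-1/2+c}$. It gives no such sketch for $p<2$. We prove that for each fixed $0<p<2$, neither accuracy nor confidence affects the order of the application time. For all $d,\varepsilon,\delta$, including exponentially small $\delta$, there is an $\ell_p$ estimation sketch with the optimal $O(\min\{d,\varepsilon^{-2}\log(1/\delta)\})$ rows that is applied in $O(d)$ real arithmetic operations. The constants depend only on $p$. The main tool is a linear circuit of size $d\cdot\mathrm{poly}(1/\varepsilon)$ whose outputs have a nearly $p$-stable empirical distribution on every input. In particular, for fixed $\varepsilon$ and $0<r<p<2$, a linear-size circuit embeds $\ell_p^d$ into $\ell_r^{O(d)}$ with distortion $1+\varepsilon$. We also obtain linear-time sketches for $\ell_p$ heavy hitters and for dense $\ell_p$ regression. The circuits are non-explicit, and the decoders that remove $\varepsilon$ from the application time use exhaustive search.

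## 1 INTRODUCTION

A linear sketch replaces $x\in\mathbb R^d$ by a short vector $Sx$ from which a statistic of $x$ can be estimated. Sketches add, so several servers can compress their data separately and leave the estimate to a coordinator. The number of rows of $S$ determines the communication, and the cost of forming $Sx$ determines the work at each server.

Most sketches were designed for streams. Running a streaming sketch on a stored vector costs $d$ times its update time, and the update time grows with the desired confidence. The usual route to failure probability $\delta$ uses $\log(1/\delta)$ independent copies. Some growth is unavoidable for small-space non-adaptive streaming algorithms (Larsen et al., 2015).

The paper *Sketching Faster than Dimension Times Update Time* (Anonymous, 2027) asks whether full access to $x$ allows optimal size, high success probability and $O(d)$ time together. It achieves this for $\ell_2$, and with near-optimal size for $p>2$. For $\ell_2$, it hashes $x$ a constant number of times to a slightly smaller dimension, where a slower sketch is affordable.

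That work leaves three gaps.

1. It does not cover $p<2$, and so omits $\ell_1$. Its reshaping argument for $1<p<2$ estimates a mixed norm instead.
2. The sketch must be polynomially smaller than $d$.
3. The failure probability is inverse polynomial. This is inherent in the first stage, since two coordinates collide in all of a constant number of independent hash tables with probability $d^{-O(1)}$.

The third gap matters because union bounds over subspaces or sparse vectors need exponentially small failure probability.

We remove both restrictions throughout the range $0<p<2$. For every $d$, $\varepsilon$ and $\delta$, an optimal-size $\ell_p$ sketch can be applied in $O_p(d)$ operations. The proof has three steps. First, we construct a linear-size replacement for the dense $p$-stable matrix, accurate to any fixed constant on all inputs at once. Second, duality turns this constant-accuracy map into unbiased estimates of all linear functionals, which gives heavy hitters at any accuracy. Third, the decoder uses these heavy hitters to repair the few harmful collisions of a single hash table, so hashing no longer limits the confidence.

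## 2 PROBLEM FORMULATION AND PRELIMINARIES

Throughout, $0<p<2$ is fixed and $\varepsilon,\delta\in(0,1/2)$. The constants $C,c$ and those in $O(\cdot)$ depend only on $p$ and on other exponents declared fixed. We use that $\|\cdot\|_p^{p/2}$ satisfies the triangle inequality.

**Application time.** A linear circuit has gates $(u,v)\mapsto au+bv$ with real constants $a,b$. Its outputs are designated gates or inputs. A sketch is *applied in time $t$* if every matrix in its support has a circuit with at most $t$ gates. The circuit is drawn independently of the input and is known to the decoder. The cost of drawing it is not counted.

**ℓ_p estimation.** For each fixed $x$, the decoder must return $(1\pm\varepsilon)\|x\|_p$ with probability at least $1-\delta$.

**Heavy hitters.** The decoder must return a vector $\hat x$ that is close to $x$ on every small set $U$ of coordinates. We write $x_U$ for $x$ with the entries outside $U$ set to zero.

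**Regression.** Given $SA$ and $Sb$, where $A\in\mathbb R^{n\times d}$, the decoder must return $\hat w$ with $\|A\hat w-b\|_p\le(1+\varepsilon)\min_w\|Aw-b\|_p$, with probability at least $1-\delta$.

**Stable laws.** Let $Z$ have characteristic function $e^{-|\gamma|^p}$. Its density is bounded, continuous and positive, and $\Pr[|Z|>\lambda]\le C\lambda^{-p}$. For independent copies, $\sum_i x_iZ_i$ has the law of $\|x\|_pZ$. The *empirical law* of a vector is the law of a uniformly chosen entry. The *Kolmogorov distance* between two laws is the supremum distance between their distribution functions. Convolving both laws with a third cannot increase it.

We use three known results.

**Fact 2.1** (Li et al., 2001). *For any distribution on $\mathbb R^n$, with probability $1-\delta$, a sample of size $O(\varepsilon^{-2}(n+\log(1/\delta)))$ estimates the probabilities of all half-spaces to within $\varepsilon$.*

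**Fact 2.2** (Marcus et al., 2015). *The edges of a bipartite graph of maximum degree $\Delta\ge2$ can be signed so that its signed adjacency matrix has norm at most $2\sqrt{\Delta-1}$.*

**Fact 2.3** (Joag-Dev & Proschan, 1983). *Permute a list of reals uniformly at random. If $f_1,\dots,f_B$ are nonnegative, coordinatewise nondecreasing functions of disjoint sets of positions, then $\mathrm E\prod_b f_b\le\prod_b\mathrm E f_b$.*

### 2.1 ADDITIONAL RELATED WORK

Stable projections were introduced to sketching by Indyk (2006). Kane et al. (2011) obtain optimal space with $\mathrm{polylog}(1/\varepsilon)$ update time at constant failure probability, by treating heavy and light coordinates separately. Alman & Yu (2020) speed up repeated sketches by batching updates. Wang (2025) builds sketches from the representation of $|u|^p$ as a mixture of the functions $1-\cos tu$, which we also use.

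Johnson & Schechtman (1982) proved that $\ell_p^d$ embeds almost isometrically into $\ell_1^{O(d)}$ for $1<p<2$. Pisier (1983) generalized this by expanding a stable vector into its jumps. These embeddings use dense matrices. The fast transforms of Ailon & Chazelle (2009) and Chiclana & Iwen (2025) start from $\ell_2$ and have logarithmic overhead. The fast Cauchy transform (Clarkson et al., 2016) has distortion polynomial in the subspace dimension. We know of no earlier linear-size circuit for a Johnson–Schechtman embedding.

Our circuit shrinks, recurses and expands, as do the linear-time codes of Spielman (1996). The analysis of expanders on sparse vectors in Lemma A.1 adapts that of Berinde et al. (2008) for $p=1$, and of Allen-Zhu et al. (2015) and Guruswami et al. (2022) for $p>1$. The pruning step in Section A.3 is a finite form of the factorization argument of Nikishin (1970).

## 3 OUR RESULTS

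Short deductions appear in this section. The three theorems are proved in the appendix.

### 3.1 ℓ_p ESTIMATION

**Optimal size in linear time.** Our main result has no condition relating $d$, $\varepsilon$ and $\delta$.

**Theorem 3.1.** *Fix $0<p<2$. For all $d,\varepsilon,\delta$ there exists a linear sketch for $\ell_p$ estimation with $O(\min\{d,\varepsilon^{-2}\log(1/\delta)\})$ rows that is applied in $O(d)$ time. Both constants depend only on $p$. No bound on decoding time is asserted.*

The number of rows is optimal. Bounds of this form are known (Jayram & Woodruff, 2013). We include the standard Gaussian argument because we need the whole parameter range.

**Proposition 3.2.** *For $\varepsilon\le1/10$ and $\delta\le1/100$, every linear sketch for $\ell_p$ estimation has $\Omega(\min\{d,\varepsilon^{-2}\log(1/\delta)\})$ rows.*

*Proof.* We may assume that $d$ is large and, by increasing $\varepsilon$, that $\varepsilon^2d$ exceeds a large constant. For a standard Gaussian vector $g$, Bernstein's inequality puts $\|g\|_p$ within a factor $1\pm\varepsilon$ of a fixed value, except with probability $2e^{-c\varepsilon^2d}$. The sketch therefore distinguishes $g$ from $(1+10\varepsilon)g$ with error probabilities summing to at most $2\delta+4e^{-c\varepsilon^2d}$. Under any matrix with $m$ rows, the two images have relative entropy at most $Cm\varepsilon^2$. By the Bretagnolle–Huber inequality, the errors sum to at least $\frac12e^{-Cm\varepsilon^2}$. □

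**A fast stable transform.** The entries of a dense stable matrix times $x$ look like samples of $\|x\|_pZ$. The next theorem obtains this behavior for every $x$ from a single small circuit.

**Theorem 3.3.** *Fix $0<p<2$. For all $d$ and $\varepsilon$ there exists a matrix $T$ with $O(d/\varepsilon^2)$ rows and a circuit of size $O(d\varepsilon^{-C_0})$, where $C_0=C_0(p)$, such that for every $x$ with $\|x\|_p=1$:*

1. *the empirical law of $Tx$ is within Kolmogorov distance $\varepsilon$ of the law of $Z$;*
2. *for every $\lambda>0$, at most a $C\lambda^{-p}$ fraction of the entries of $Tx$ exceed $\lambda$ in magnitude.*

**Corollary 3.4.** *Fix $0<r<p<2$ and $\varepsilon$. There is a linear map $T':\mathbb R^d\to\mathbb R^{O_\varepsilon(d)}$, with a circuit of size $O_\varepsilon(d)$, such that $\|T'x\|_r=(1\pm\varepsilon)\|x\|_p$ for all $x$. The dependence on $1/\varepsilon$ is polynomial.*

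*Proof.* Use Theorem 3.3 with accuracy $\zeta$. For $\|x\|_p=1$, the mean of $|(Tx)_i|^r$ differs from $\mathrm E|Z|^r$ by at most
$$\int_0^\infty r\lambda^{r-1}\min\{2\zeta,C\lambda^{-p}\}\,d\lambda=O(\zeta^{1-r/p}).$$
Take $\zeta=(c\varepsilon)^{p/(p-r)}$ and rescale $T$. □

Since $T$ has no failure probability, sampling its rows gives any confidence at no further cost in gates.

**Corollary 3.5.** *Fix $0<p<2$. There is a sketch with $O(\varepsilon^{-2}(k+\log(1/\delta)))$ rows, applied in $O(d\varepsilon^{-C_0})$ time, with the following property. For each fixed $k$-dimensional subspace, with probability $1-\delta$, the median magnitude of the entries of $Sx$ is $(1\pm\varepsilon)\|x\|_p$ for all $x$ in the subspace.*

*Proof.* Take $T$ with accuracy $c\varepsilon$ and sample its rows independently. Apply Fact 2.1 to their projections onto the subspace. For every $x$ in the subspace, the sampled entries then have empirical law within $2c\varepsilon$ of that of $\|x\|_pZ$. The density of $|Z|$ is bounded below near its median. Dividing the rows by that median gives the claim. □

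For constant $\varepsilon$, this already proves Theorem 3.1, with a median as the decoder.

### 3.2 HEAVY HITTERS AND REGRESSION

**ℓ_p heavy hitters.** A map with constant distortion can support arbitrarily accurate queries, because the decoder can choose coefficients that make its estimates exactly unbiased.

**Theorem 3.6.** *Fix $0<p<2$ and $\eta>0$. For all $1\le h\le d$ and $\kappa,\delta\in(0,1/2)$ there is a sketch with*
$$O\big(\kappa^{-1-\eta}(h\log(ed/h)+\log(1/\delta))\big)$$
*rows that is applied in $O(d)$ time. For each fixed $x$, with probability $1-\delta$, an exhaustive-search decoder returns $\hat x$ such that $\|\hat x\|_p\le\|x\|_p$ and*
$$\|(x-\hat x)_U\|_p^p\le\kappa\|x\|_p^p\qquad\text{whenever }|U|\le h.$$

With $h=1$, all coordinates are estimated to within $\varepsilon\|x\|_p$ from $O(\varepsilon^{-p-\eta}\log(d/\delta))$ rows, for any fixed $\eta>0$.

**ℓ_p regression.** Anonymous (2027) selects among a constant number of candidate solutions by sketching their residuals. Theorem 3.1 lets us select among exponentially many, with no assumption on the shape of $A$.

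**Corollary 3.7.** *Fix $0<p<2$. For all $n,d,\varepsilon,\delta$ there is a sketch for $\ell_p$ regression with $O(\varepsilon^{-2}(d\log(1/\varepsilon)+\log(1/\delta)))$ rows that is applied to $[A\mid b]$ in $O(nd)$ time. Its decoder uses exhaustive search.*

*Proof.* Corollary 3.5 with constant accuracy gives the decoder a function $\mathcal E$ within a factor $2$ of $\|\cdot\|_p$ on the column span of $[A\mid b]$. Let $\omega=\min_w\mathcal E(Aw-b)$. If $\omega=0$, the minimizer is an exact solution.

Otherwise, the set $\{w:\mathcal E(Aw-b)\le4\omega\}$ contains an optimum. Take a maximal subset in which distinct points satisfy $\mathcal E(Aw-Aw')>\varepsilon^{2/p}\omega$. By a volume comparison it has $(1/\varepsilon)^{O(d)}$ points. By the triangle inequality for $\|\cdot\|_p^{p/2}$, one of them is $(1+O(\varepsilon))$-optimal. Estimate all their residuals with an independent sketch from Theorem 3.1, using failure probability $\delta\varepsilon^{O(d)}$. Return the best one, and rescale $\varepsilon$ and $\delta$. □

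**Scope.** Our constants grow without bound as $p\to2$, and we claim nothing for $p=2$. The time bounds are linear in the dense input size, not in the number of nonzeros. They count exact real operations. The matrix $T$ is fixed once for given $d,p,\varepsilon$, and we prove only that it exists.

## A THE FAST STABLE TRANSFORM

A stable projection is a sum of jumps. Large jumps are rare and can be added directly. Small jumps are numerous, but they hardly see the spread-out part of a vector. We can therefore apply them to a shorter vector that preserves only the sparse part.

Let $\nu(dt)=c_pt^{-1-p}dt$ on $(0,\infty)$, normalized so that $\int(1-\cos tu)\,\nu(dt)=|u|^p$. For $\tau\in(0,\infty]$, put
$$g_\tau(u)=\int_0^\tau(1-\cos tu)\,\nu(dt),\qquad G_\tau(x)=\sum_i g_\tau(x_i).$$
Then $G_\infty(x)=\|x\|_p^p$, and
$$G_\tau(x)\le\min\{\|x\|_p^p,\ C\tau^{2-p}\|x\|_2^2\},\qquad g_{\lambda\tau}(u/\lambda)=\lambda^{-p}g_\tau(u).\tag{1}$$
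Since $1-\cos s=\frac12|1-e^{is}|^2$, the even function $G_\tau^{1/2}$ satisfies the triangle inequality.

### A.1 ONE HALVING STEP

Let $\theta=\min\{1,2-p\}/2$.

**Lemma A.1.** *Let $n$ and $D\ge2$ be powers of two with $n\ge K:=400D^4$. There is a matrix $A\in\mathbb R^{(n/2)\times n}$ with $nD$ nonzero entries such that $\|Av\|_2\le3D^{1/2-1/p}\|v\|_2$ for all $v$. Moreover, for every $\tau\in(0,\infty]$ and every $u$ with at most $n/K$ nonzeros,*
$$\big|G_{D^{1/p}\tau}(Au)^{1/2}-G_\tau(u)^{1/2}\big|\le4D^{-\theta}\|u\|_p^{p/2}.$$

*Proof.* Take $D$ independent uniform partitions of $[n]$ into blocks of size $2D$. The $n/2$ blocks index the rows.

Fix a set of $s\le n/K$ coordinates and expose its $Ds$ placements one at a time. Each lands in a block already met by the set with conditional probability at most $4Ds/n$. The probability that some set of size $s$ has at least $2s$ such placements is at most
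$$\binom ns\binom{Ds}{2s}\Big(\frac{4Ds}{n}\Big)^{2s}\le\Big(\frac{4e^3D^4s}{n}\Big)^s\le4^{-s}.$$
We can thus fix partitions in which every set of $s\le n/K$ coordinates meets at least $(D-2)s$ blocks. Sign the incidence matrix by Fact 2.2 and multiply it by $D^{-1/p}$. This defines $A$ and gives the $\ell_2$ bound.

Order the support of $u$ by decreasing magnitude. Call an incidence $(b,i)$ with $u_i\ne0$ *late* if block $b$ contains an earlier coordinate of the support. The first $s$ coordinates have at most $2s$ late incidences. Summation by parts gives
$$\sum_{(b,i)\text{ late}}|u_i|^p\le2\|u\|_p^p.$$
Write $Au=y+y'$, where $y'$ collects the late incidences. Each row has at most one incidence that is not late. By (1),
$$G_{D^{1/p}\tau}(y)=\frac1D\sum_{(b,i)\text{ not late}}g_\tau(u_i),$$
which is within $2\|u\|_p^p/D$ of $G_\tau(u)$. Each row has $2D$ entries, so
$$\|y'\|_p^p\le(2D)^{\max\{p-1,0\}}\cdot\frac2D\|u\|_p^p\le4D^{-2\theta}\|u\|_p^p.$$
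The triangle inequality for $G^{1/2}$ finishes the proof. □

### A.2 DISTRIBUTING THE JUMPS AMONG LEVELS

Pad $d$ to a power of two. Let $\zeta>0$ be sufficiently small, and put $\zeta_j=\zeta/(j+1)^2$ and $n_j=d/2^j$. Let $D_j$ be the least power of two with
$$4D_j^{-\theta}\le\zeta_j,\qquad 3D_j^{1/2-1/p}\le\tfrac12.$$
Set $K_j=400D_j^4$ and $M_j=K_j\zeta_j^{-4p/(2-p)}$. The sequences $D_j,K_j,M_j$ are nondecreasing and polynomial in $1/\zeta_j$.

Let $J$ be the first index with $n_J<K_J$. For $j<J$, let $A_j$ be the matrix of Lemma A.1 for $(n_j,D_j)$. Define
$$x^{(0)}=x,\qquad x^{(j+1)}=A_jx^{(j)}.$$
Level $j$ will handle the jumps with sizes between $\tau_j$ and $\tau_j'$, where
$$\tau_j=(n_j/M_j)^{1/p},\qquad\tau_0'=\infty,\qquad\tau'_{j+1}=D_j^{1/p}\tau_j\ge\tau_{j+1}.$$
Write $\psi_j=G_{\tau_j'}-G_{\tau_j}$.

**Lemma A.2.** *If $\|x\|_p\le1/\zeta$, then $\sum_{j=0}^J\psi_j(x^{(j)})=(1\pm C\zeta)\|x\|_p^p$.*

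*Proof.* We split $x^{(j)}=u^{(j)}+v^{(j)}$ into a sparse part and a part with small $\ell_2$ norm. Let $a^{(0)}=x$ and $a^{(j+1)}=A_ju^{(j)}$, where $u^{(j)}$ keeps the entries of $a^{(j)}$ satisfying
$$|a_i^{(j)}|^p>K_j\|a^{(j)}\|_p^p/n_j.$$
Then $u^{(j)}$ has at most $n_j/K_j$ nonzeros, and $u^{(J)}=0$. Lemma A.1 with $\tau=\infty$ gives
$$\|u^{(j)}\|_p^{p/2}\le\|a^{(j)}\|_p^{p/2}\le\prod_{i<j}(1+\zeta_i)\,\|x\|_p^{p/2}\le C\|x\|_p^{p/2}.$$

For $v\in\mathbb R^n$, write $[v]=n^{1/p-1/2}\|v\|_2$. The bound $\|f\|_2^2\le\|f\|_\infty^{2-p}\|f\|_p^p$ gives
$$[a^{(j)}-u^{(j)}]\le CK_j^{1/p-1/2}\|x\|_p.$$
We have $v^{(j)}=(a^{(j)}-u^{(j)})+A_{j-1}v^{(j-1)}$, with the last term absent for $j=0$. Also $[A_jv]\le[v]/2$. By induction, $[v^{(j)}]\le CK_j^{1/p-1/2}\|x\|_p$. Hence
$$\tau_j^{2-p}\|v^{(j)}\|_2^2\le C(K_j/M_j)^{2/p-1}\|x\|_p^2=C\zeta_j^4\|x\|_p^2\le C\zeta_j^2\|x\|_p^p.$$
By (1) and the $\ell_2$ bound on $A_j$, both $G_{\tau_j}(v^{(j)})$ and, for $j<J$, $G_{\tau'_{j+1}}(A_jv^{(j)})$ are at most $C\zeta_j^2\|x\|_p^p$.

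Combine this with Lemma A.1 for $u^{(j)}$. Both $G_{\tau_j}(x^{(j)})^{1/2}$ and $G_{\tau'_{j+1}}(x^{(j+1)})^{1/2}$ are within $C\zeta_j\|x\|_p^{p/2}$ of $G_{\tau_j}(u^{(j)})^{1/2}$. The last quantity is at most $C\|x\|_p^{p/2}$. Therefore
$$\big|G_{\tau'_{j+1}}(x^{(j+1)})-G_{\tau_j}(x^{(j)})\big|\le C\zeta_j\|x\|_p^p.$$
The sum in the lemma now telescopes. Its first term is $G_\infty(x)=\|x\|_p^p$, and its last is $-G_{\tau_J}(v^{(J)})$, of magnitude at most $C\zeta_J^2\|x\|_p^p$. □

### A.3 PROOF OF THEOREM 3.3

**One random row.** Define independent random vectors $\xi_j\in\mathbb R^{n_j}$. For each coordinate, take an independent Poisson process of intensity $\nu$ on $(\tau_j,\tau_j')$, give its points independent signs, and add them. Then
$$\mathrm E\,e^{i\langle\xi_j,y\rangle}=e^{-\psi_j(y)},\qquad\mathrm E\,\mathrm{nnz}(\xi_j)\le n_j\,\nu((\tau_j,\infty))\le CM_j.$$
For $\|x\|_p=1$, let $\varphi$ be the characteristic function of $Y_x=\sum_j\langle\xi_j,x^{(j)}\rangle$. Lemma A.2 applied to $\gamma x$ gives
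$$|\varphi(\gamma)-e^{-|\gamma|^p}|\le C\zeta|\gamma|^pe^{-|\gamma|^p/2}\qquad(|\gamma|\le1/\zeta).$$
Since $Z$ has bounded density, Esseen's smoothing inequality (Feller, 1971, XVI.3) bounds the Kolmogorov distance between $Y_x$ and $Z$ by
$$\frac1\pi\int_{-1/\zeta}^{1/\zeta}\frac{|\varphi(\gamma)-e^{-|\gamma|^p}|}{|\gamma|}\,d\gamma+C\zeta=O(\zeta).$$

**Sharing work between rows.** Independent rows would each visit all $J+1$ levels. Instead, we construct matrices $T_J,\dots,T_0$, where $T_j$ has $n_j$ columns and $N_j=O(n_j/\zeta_j^2)$ rows. Draw the rows of $T_j$ independently, each as
$$\xi_j+A_j^{\top}(\text{a uniformly random row of }T_{j+1}),$$
omitting the second term when $j=J$.

By Fact 2.1 and Markov's inequality, we can fix an outcome with two properties. The sample approximates this row distribution to within $\zeta_j$ on all half-spaces. The sampled vectors $\xi_j$ have $O(N_jM_j)$ nonzeros in total.

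Convolution does not increase Kolmogorov distance. By downward induction, for every $x$ the empirical law of $T_jx^{(j)}$ is within $\sum_{i\ge j}\zeta_i$ of the law of $\sum_{i\ge j}\langle\xi_i,x^{(i)}\rangle$. Thus, for all $x\ne0$, the empirical law of $T_0x$ is within $\zeta'=O(\zeta)$ of that of $\|x\|_pZ$.

The circuit first computes every $x^{(j)}$. It then computes $T_jx^{(j)}$ for $j=J,\dots,0$, adding one sparse inner product to an entry of $T_{j+1}x^{(j+1)}$ for each output. Its size is
$$O\Big(\sum_j(n_jD_j+N_jM_j)\Big)\le Cd\sum_j2^{-j}\big((j+1)/\zeta\big)^{C_0}=O(d\zeta^{-C_0}).$$

**Pruning the tails.** Let $\mu$ be the uniform measure on the rows of $T_0$. For some $C_1=C_1(p)$, all $z$ and all $\Gamma>0$,
$$\mu\{i:|(T_0z)_i|^p>\Gamma\}\le C_1\|z\|_p^p/\Gamma+2\zeta'.\tag{2}$$
Set $\Gamma=4C_1$. Call a nonempty set $U$ of rows *bad* if some $x_U$ with $\|x_U\|_p=1$ has $|(T_0x_U)_i|^p>\Gamma/\mu(U)$ for all $i\in U$. Choose a maximal family of disjoint bad sets, and let $\omega$ be its total measure.

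With independent signs $\sigma_U$, put $z=\sum_U\sigma_U\,\mu(U)^{1/p}x_U$. Since $p\le2$, we have $\mathrm E\|z\|_p^p\le\omega$. A row $i$ in a chosen set $U$ satisfies $|(T_0z)_i|^p>\Gamma$ for at least one value of $\sigma_U$, whatever the other signs are. Averaging (2) gives $\omega/2\le\omega/4+2\zeta'$, so $\omega\le8\zeta'$.

Delete these rows to obtain $T$. Property 1 holds for $\zeta=c\varepsilon$. For $\|x\|_p=1$, the surviving rows with $|(T_0x)_i|>\lambda$ do not form a bad set, by maximality. Their $\mu$-measure is therefore at most $\Gamma\lambda^{-p}$. This proves property 2. □

## B HEAVY HITTERS BY DUALITY

*Proof of Theorem 3.6.* Choose $1<r<q<2$ with $q>p$, both so close to $2$ that
$$\chi:=p\Big(\frac1p-\frac1q+1-\frac1r\Big)\ge\frac1{1+\eta}.$$
Let $q'$ be the conjugate exponent of $q$. Put
$$L=h\ln(ed/h)+\ln(2/\delta),\qquad b=\lceil C\kappa^{-1-\eta}\rceil,\qquad s=hb.$$
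If $s\ge d$, use the identity. Otherwise we use two independent sketches, each with $O(bL)$ rows and $O(d)$ gates.

**A rough approximation.** Apply Corollary 3.5 with exponent $q$ and constant accuracy. Take a union bound over the $\binom ds$ subspaces spanned by $x$ and $s$ coordinate vectors. This needs $O(s\log(ed/s)+L)=O(bL)$ rows. With probability $1-\delta/2$, the decoder knows $\|x-z\|_q$ to within a factor $2$ for every $s$-sparse $z$. Let $z$ minimize the estimate. Comparing it with the $s$ largest entries of $x$ gives
$$\|x-z\|_q\le4s^{1/q-1/p}\|x\|_p.\tag{3}$$

**Unbiased linear queries.** Let $T$ be given by Theorem 3.3 with exponent $q$ and a small constant accuracy. For a uniform row index $i$ and all $y$, properties 1 and 2 give
$$\mathrm E_i|(Ty)_i|\ge c\|y\|_q,\qquad\mathrm E_i|(Ty)_i|^r\le C\|y\|_q^r.$$
Let $\|a\|_{q'}\le1$. By the first bound, $Ty\mapsto\langle a,y\rangle$ is a functional of norm at most $1/c$ on a subspace of $L_1$. The Hahn–Banach theorem supplies $\phi^a$ with $\|\phi^a\|_\infty\le1/c$ and
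$$\langle a,y\rangle=\mathrm E_i\,\phi_i^a(Ty)_i\qquad\text{for all }y.$$

The second sketch consists of $O(L)$ groups of $b$ independently sampled rows of $T$. By linearity, the decoder has their values on $y=x-z$. Independent centered variables satisfy $\mathrm E|\sum X_j|^r\le2\sum\mathrm E|X_j|^r$ (von Bahr & Esseen, 1965). So, with probability $9/10$, the mean of $\phi_i^a(Ty)_i$ over one group is within $Cb^{1/r-1}\|y\|_q$ of $\langle a,y\rangle$.

Take the median over the groups and add $\langle a,z\rangle$. By (3), this gives a number $m_a$ such that, except with probability $e^{-4L}$,
$$|m_a-\langle a,x\rangle|\le\rho\|x\|_p,\qquad\rho:=Cb^{1/r-1}s^{1/q-1/p}.\tag{4}$$

**Recovery.** For each set $U$ of $h$ coordinates, take a $\frac12$-net of the unit ball of $\ell_{q'}^U$. The union $\mathcal N$ of these nets has at most $\binom dh5^h\le e^{3L}$ points. With probability $1-\delta/2$, (4) holds on all of $\mathcal N$. Let $\hat x$ minimize
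$$\max\Big\{\|\hat x\|_p,\ \rho^{-1}\max_{a\in\mathcal N}|\langle a,\hat x\rangle-m_a|\Big\}.$$
At $x$, the objective equals $\|x\|_p$. Hence $\|\hat x\|_p\le\|x\|_p$, and $|\langle a,x-\hat x\rangle|\le2\rho\|x\|_p$ for all $a\in\mathcal N$. It follows that $\|(x-\hat x)_U\|_q\le4\rho\|x\|_p$ for every $U$. By Hölder's inequality,
$$\|(x-\hat x)_U\|_p^p\le(4\rho h^{1/p-1/q})^p\|x\|_p^p=Cb^{-\chi}\|x\|_p^p\le\kappa\|x\|_p^p,$$
provided the constant in $b$ is large enough. □

## C ℓ_p ESTIMATION AT EVERY ACCURACY

Corollary 3.5 has the right number of rows but spends $\varepsilon^{-C_0}$ operations per coordinate. We hash away this factor and estimate the norm lost in hashing.

Fix $\alpha=\min\{3/4,1/p\}$, so that $\alpha>1/2$. Since $p\alpha\le1$, all real $s,t$ satisfy
$$\big||s|^p-|t|^p\big|\le C(|s|^p+|t|^p)^{1-\alpha}|s-t|^{p\alpha}.\tag{5}$$
Write $I(x)=\sum_{i\ne j}|x_ix_j|^p$. This quantity vanishes when $x$ has at most one nonzero entry.

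### C.1 AN UNBIASED ESTIMATOR THAT IS EXACT ON SINGLETONS

The variance of the $\ell_2$ estimator of Alon et al. (1999) involves only pairs of distinct coordinates. We need the same property for $\ell_p$.

**Lemma C.1.** *There are a distribution on $\mathbb R^6$ and a function $\Psi:\mathbb R^6\to\mathbb R$ such that, for independent samples $\mathbf c_i$, the variables $\Psi_x=\Psi(\sum_ix_i\mathbf c_i)$ satisfy:*

1. $\mathrm E\Psi_x=\|x\|_p^p$;
2. $\operatorname{Var}\Psi_x\le CI(x)$;
3. $\mathrm E|\Psi_x-\Psi_y|\le C(\|x\|_p^p+\|y\|_p^p)^{1-\alpha}\|x-y\|_p^{p\alpha}$.

*In addition, a uniform sign vector $\sigma$ satisfies $\mathrm E(\|x\|_p^p-|\langle\sigma,x\rangle|^p)^2\le CI(x)$.*

*Proof.* Let $\mathbf Z\in\mathbb R^4$ have independent $p$-stable entries. Put $\Phi(y)=c\min_{j\le4}|y_j|^p$, normalized so that $\mathrm E\Phi(\mathbf Z)=1$. The tail of $\Phi(\mathbf Z)$ is $O(\lambda^{-4})$, so its third moment is finite.

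Let $\mu$ be the law of $\Phi(\mathbf Z)-1$. It is centered and has no atoms. By Skorokhod's decomposition (Kallenberg, 2002, Ch. 14), it is a mixture of centered laws on two points $\{a,-b\}$. The mixing law on $a,b>0$ is proportional to $(a+b)\,\mu(da)\,\mu(-db)$. Here $b\le1$ and $\mathrm Ea^2<\infty$.

Given $(a,b)$, draw $W'$ uniformly from $[0,a+b)$ and set $W=(W'+a)\bmod(a+b)$. Then $W$ and $W'$ are nonnegative, have the same law, and have finite second moments. The difference $W-W'$ has law $\mu$. We can therefore couple them with $\mathbf Z$ so that $\Phi(\mathbf Z)-W+W'=1$ almost surely. With an independent sign $\sigma$, define
$$\mathbf c=(\mathbf Z,\ \sigma W^{1/p},\ \sigma W'^{1/p}),\qquad\Psi(y,s,s')=\Phi(y)-|s|^p+|s'|^p.$$
Thus $\Psi(t\mathbf c)=|t|^p$. Part 1 holds by stability, because the last two terms of $\Psi_x$ have equal means.

For part 2, let $x_1$ be a largest entry in magnitude. Put $w=|x_1|^p$ and $v=\|x\|_p^p-w$. Then $v(w+v)\le I(x)$. It suffices to show that each term of $\Psi_x$ differs from its value at $x_1\mathbf c_1$ by at most $Cv(w+v)$ in mean square.

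For the second term, let $t=\sum_{i\ge2}\sigma_ix_iW_i^{1/p}$. Khintchine's inequality and $\|\cdot\|_2\le\|\cdot\|_p$ give
$$\mathrm E|t|^{2p}\le C\,\mathrm E\Big(\sum_{i\ge2}|x_i|^pW_i\Big)^2\le Cv^2.$$
Now apply $(|s+t|^p-|s|^p)^2\le C(|s|^p|t|^p+|t|^{2p})$ with the independent variable $s=\sigma_1x_1W_1^{1/p}$. The third term is handled in the same way. Taking $W_i=1$ proves the final assertion of the lemma.

For the first term, the case $v\ge w$ follows from $\mathrm E\Phi(\mathbf Z)^2<\infty$. Otherwise, scale so that $w=1$. We must compare $\Phi(\mathbf Z+v^{1/p}\mathbf Z')$ with $\Phi(\mathbf Z)$, where $\mathbf Z'$ is an independent copy. Let $\Delta=v^{1/p}\|\mathbf Z'\|_\infty$, so that $\Pr[\Delta>\lambda]\le Cv\lambda^{-p}$.

- If $\Delta\le1$, the difference is at most $C(1+\Phi(\mathbf Z))\Delta^{\min\{p,1\}}$. This contributes $O(v)$ in mean square, since $2\min\{p,1\}>p$.
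- If $\Delta>1$, then $v^{1/p}|Z'_j|>1$ for some $j$, an event of probability $O(v)$. Bound both values of $\Phi$ by the corresponding minima over the other three coordinates. These minima are independent of the event and have bounded second moments. The contribution is again $O(v)$.

For part 3, apply (5) to each term, using that $\min_j|y_j|$ is $1$-Lipschitz in $\ell_\infty$. Then use Hölder's inequality with exponents $2/(1-\alpha)$ and $2/(1+\alpha)$. The first factor is controlled by the second moments above. The second involves moments of order $2p\alpha/(1+\alpha)<p$ of the measurements of $x-y$, which are $O(\|x-y\|_p^{2p\alpha/(1+\alpha)})$. □

### C.2 HASHING WITH REPAIRED COLLISIONS

Let $n=BR$. Partition $[n]$ uniformly at random into $B$ buckets of size $R$, and choose independent signs $\sigma_i$. Write $y_b$ for the restriction of $y$ to bucket $b$, and define
$$(Hy)_b=\langle\sigma_b,y_b\rangle,\qquad\mathrm{loss}_b(y)=\|y_b\|_p^p-|(Hy)_b|^p,\qquad\beta_b(y)=I(y_b)+\mathrm{loss}_b(y)^2.$$
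Note that $\beta_b(y)=0$ if $y_b$ has at most one nonzero entry, and that $|(Hy)_b|^p\le R\|y_b\|_p^p$.

**Lemma C.2.** *Fix $y$ with $\|y\|_p\le1$ and an integer $k\ge1$. With probability at least $1-2e^{-k}$, all but the $6k$ largest values of $\beta_b(y)$ sum to at most $C/B$.*

*Proof.* Suppose that the variables $X_b\ge0$ are independent, or are as in Fact 2.3, and that $\sum_b\mathrm EX_b\le m$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathrm E\exp\Big(\sum_b\min\{kX_b/m,1\}\Big)\le e^{2k}.$$
With probability $1-e^{-k}$, the sum in the exponent is at most $3k$. In that case, removing at most $3k$ terms leaves $\sum X_b\le3m$.

Apply this first to $X_b=I(y_b)$, with $m=1/B$. Then fix the partition and apply it to $\mathrm{loss}_b(y)^2$ on the remaining buckets. These variables are independent, and their means sum to $O(1/B)$ by Lemma C.1. □

Fix $\eta=(2\alpha-1)/6$, and let $\varepsilon_0=\varepsilon_0(p)>0$ be sufficiently small.

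**Lemma C.3.** *Let $\varepsilon\le\varepsilon_0$, let $k\ge1$ be an integer, and let $n=BR$ with $B\ge k/\varepsilon^2$ and $2\le R\le\varepsilon^{-\eta}$. In $O(n)$ time one can compute $Hx$ together with $O(k/\varepsilon^2)$ further linear measurements of $x\in\mathbb R^n$. From the further measurements alone, the decoder finds $z\in\mathbb R^B$ and $\Theta\in\mathbb R$ such that, with probability at least $1-Ce^{-k}$,*
$$\|Hx-z\|_p^p\le C\|x\|_p^p,\qquad\big|\Theta+\|Hx-z\|_p^p-\|x\|_p^p\big|\le C\varepsilon\|x\|_p^p.$$

*Proof.* The decoder below returns zeros when $x=0$. Otherwise, normalize $\|x\|_p=1$ for the analysis. Put $\kappa=\varepsilon^{2-4\eta}$, $L=B/k$, and
$$k_1=\begin{cases}6k,&L\le\varepsilon^{-10},\\ \lfloor2k/\ln L\rfloor,&L>\varepsilon^{-10}.\end{cases}$$
The choice of $\eta$ ensures that
$$R^2\kappa^\alpha\le\varepsilon.\tag{6}$$

**Step 1: heavy hitters.** If $k_1=0$, set $\hat x=0$. Otherwise, use Theorem 3.6, independently of $H$, with parameters $h=2k_1R$, $\kappa$, $\eta$ and failure probability $e^{-k}$. In both cases of the definition of $k_1$,
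$$h\ln(en/h)=O(kR\log(1/\varepsilon)).$$
Since $R\kappa^{-1-\eta}\le\varepsilon^{-2+\eta}$, this uses $O(k/\varepsilon^2)$ rows. Condition on a successful outcome. Then $\|\hat x\|_p\le1$, and the restriction of $x-\hat x$ to any $2k_1$ buckets has $p$th moment at most $\kappa$.

**Step 2: exceptional buckets.** Let $P$ and $\hat P$ be the sets of $6k$ buckets with the largest $\beta_b(x)$ and $\beta_b(\hat x)$, respectively. By Lemma C.2, we may assume
$$\sum_{b\notin P}\beta_b(x)+\sum_{b\notin\hat P}\beta_b(\hat x)\le C/B.\tag{7}$$

Call a coordinate *large* if $|x_i|^p+|\hat x_i|^p>\kappa/k$. There are at most $2k/\varepsilon^2$ large coordinates. Call a bucket *crowded* if it contains at least two.

Suppose $L>\varepsilon^{-10}$. The expected number of crowded buckets is at most $2k/(\varepsilon^4L)\le2kL^{-0.6}$. Let $j=k_1+1\ge2k/\ln L$. By Fact 2.3 and a union bound over sets of $j$ buckets, the probability that at least $j$ are crowded is at most
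$$(2ekL^{-0.6}/j)^j\le L^{-j/2}\le e^{-k}.$$
So in this case we may assume that at most $k_1$ buckets are crowded.

Let $V$ be the set of crowded buckets in $P$. In both cases, $|V|\le k_1$. The decoder knows $\hat P$. It ranks the buckets of $\hat P$ by the second-largest magnitude in $\hat x_b$, and takes the top $k_1$ as $Q$.

For $b\in\hat P\setminus Q$, all entries of $\hat x_b$ but the largest have $p$th power at most $\kappa/k$. Indeed, this set of buckets is empty when $L\le\varepsilon^{-10}$. Otherwise, a violation would make $b$ and all of $Q$ crowded.

**Step 3: repair.** Let $\hat x_Q$ be the restriction of $\hat x$ to the buckets in $Q$. Put $x'=x-\hat x_Q$ and $z=H\hat x_Q$, so that $Hx'=Hx-z$. By (5), Hölder's inequality and Step 1,
$$\big|\|x\|_p^p-\|\hat x_Q\|_p^p-\|x'\|_p^p\big|\le C\kappa^\alpha\le C\varepsilon.\tag{8}$$
For the analysis only, define a vector $x''$ bucket by bucket.

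| Bucket $b$ | $x''_b$ |
|---|---|
| $b\in Q$ | $0$ |
| $b\notin P\cup Q$ | $x_b$ |
| $b\in P\setminus(Q\cup V)$ | the largest entry of $x_b$ alone |
| $b\in V\setminus\hat P$ | $\hat x_b$ |
| $b\in(V\cap\hat P)\setminus Q$ | the largest entry of $\hat x_b$ alone |

By (7), $\sum_b\beta_b(x'')\le C/B$. The difference $x'-x''$ has two sources. One is the restriction of $x-\hat x$ to the at most $2k_1$ buckets of $Q\cup V$. The other consists of at most $6kR$ discarded entries, each with $p$th power at most $\kappa/k$. Therefore
$$\|x'-x''\|_p^p\le CR\kappa,\qquad\|x'\|_p^p+\|x''\|_p^p\le C.$$

**Step 4: estimating the loss.** Condition on all the preceding randomness. One sample consists of a uniform bucket $b$ and fresh vectors from Lemma C.1. For any $y$, it defines
$$X(y)=B\big(\Psi_{y_b}-|(Hy)_b|^p\big),\qquad\mathrm EX(y)=\|y\|_p^p-\|Hy\|_p^p.$$
The sample stores seven measurements of $x$ and uses $O(R)$ gates. The decoder knows $\hat x_Q$, so it can evaluate $X(x')$.

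Parts 1 and 2 of Lemma C.1 give
$$\mathrm EX(x'')^2\le CB\sum_b\beta_b(x'')\le C.$$
Part 3, inequality (5), Hölder's inequality and (6) give
$$\mathrm E|X(x')-X(x'')|\le CR\sum_b\big(\|x'_b\|_p^p+\|x''_b\|_p^p\big)^{1-\alpha}\|x'_b-x''_b\|_p^{p\alpha}\le CR(R\kappa)^\alpha\le C\varepsilon.$$
In particular, $|\mathrm EX(x')|\le C$. Hence $\|Hx'\|_p^p\le C$, which is the first claim.

Apply Chebyshev's inequality to $X(x'')$ and Markov's inequality to the difference. With probability $9/10$, the mean of $\lceil\varepsilon^{-2}\rceil$ independent samples of $X(x')$ is within $C\varepsilon$ of $\mathrm EX(x')$. The median of $O(k)$ such means has this accuracy with probability $1-e^{-k}$. Let $\Theta$ be that median plus $\|\hat x_Q\|_p^p$. The second claim follows from (8).

The samples use $O(k/\varepsilon^2)$ rows and $O(Rk/\varepsilon^2)=O(n)$ gates. The map $H$ and the sketch of Step 1 also use $O(n)$ gates. □

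### C.3 PROOF OF THEOREM 3.1

The identity map has $d$ rows and no gates, so it suffices to achieve $O(\varepsilon^{-2}\log(1/\delta))$ rows. For $\varepsilon>\varepsilon_0$, use Corollary 3.5.

Otherwise, pad $d$ to a power of two and let $k=\lceil\ln(C/\delta)\rceil$. Let $m$ be the least power of two that is at least $k/\varepsilon^2$. Let $R_0\ge2$ be the greatest power of two that is at most $\varepsilon^{-\eta}$.

Start with $n=d$. While $n>\max\{m,d\varepsilon^{C_0}\}$, apply Lemma C.3 with fresh randomness and $R=\min\{R_0,n/m\}$. Store its further measurements, and pass the hashed vector, of length $n/R$, to the next round. Every round except possibly the last divides $n$ by $R_0\ge\varepsilon^{-\eta/2}$, so there are $O(1)$ rounds.

At the end, if $n\le m$, store the remaining vector. If not, then $n\le d\varepsilon^{C_0}$, and we apply Corollary 3.5 with subspace dimension $1$, accuracy $\varepsilon$ and failure probability $e^{-k}$. This costs $O(n\varepsilon^{-C_0})=O(d)$ gates. The whole construction is a linear map, chosen independently of $x$, with $O(k/\varepsilon^2)$ rows and $O(d)$ gates.

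The decoder processes the rounds in order. Put $y_0=x$. In round $j$, it obtains $z_j$ and $\Theta_j$ for $y_j$, and we define $y_{j+1}=H_jy_j-z_j$. By linearity, it can subtract the known vectors $z_j$ from all later measurements. It thereby obtains the measurements of $y_{j+1}$, a vector independent of the later randomness.

With probability $1-O(e^{-k})\ge1-\delta$, all rounds and the final sketch succeed. Since there are $O(1)$ rounds, $\|y_j\|_p^p\le C\|x\|_p^p$ for every $j$. Adding all the $\Theta_j$ to the estimated $p$th moment of the last vector gives $(1\pm O(\varepsilon))\|x\|_p^p$. Taking the $p$th root and rescaling $\varepsilon$ by a constant completes the proof. □
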